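# Emphasis Is Necessary and Sufficient for Categorical Temporal-Difference Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Temporal-difference (TD) methods are now often trained as classifiers, with a softmax output and a cross-entropy loss against a bootstrapped target. We determine when this update is correct under function approximation. Suppose the logits are linear in the features and can represent the true predictions. We prove that the expected update converges to the truth on every such problem if and only if the states are weighted emphatically. Positive definiteness, which suffices for linear TD, is not enough. The stochastic algorithm, *emphatic categorical TD(λ)*, converges with probability one without projection or truncation. Its on-policy case includes the policy-evaluation update of C51. For arbitrary features we prove a finite-time bound relative to the best approximation. In the heavy-tailed regime, no learning method can improve the exponent of this bound in general.

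**Keywords:** temporal-difference learning, off-policy training, cross-entropy, distributional prediction, convergence

## 1. Categorical Temporal-Difference Learning

Many long-term predictions are naturally probabilities. Suppose that on each day of a tournament you assign every team a chance of winning it. You can learn before the final by treating tomorrow's forecast as a soft label for today's. If forecasts come from a softmax and are fitted by cross-entropy, the result is what we call *categorical TD learning*. It is used to learn return distributions (C51; Bellemare, Dabney & Munos 2017), models of future states (Janner, Mordatch & Levine 2020), sequence classifiers (Maystre et al. 2025), and ordinary values (Farebrother et al. 2024).

The classical theory concerns linear outputs and squared error. Linear TD converges on-policy (Tsitsiklis & Van Roy 1997) and can diverge off-policy (Baird 1995). Sutton, Mahmood, and White (2015) restored stability by weighting the updates with a *followon trace*. This makes the column sums of a certain *key matrix* positive, and hence makes the matrix positive definite. Yu (2015) proved that their emphatic algorithm converges with probability one. Because the trace can have infinite variance, later methods weakened it by faster decay (Hallak et al. 2016), truncation (Zhang & Whiteson 2022), or restarts (Guan, Xu & Liang 2022).

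These results do not apply to a softmax, and nonlinear TD can diverge even on-policy (Tsitsiklis & Van Roy 1997). Existing analyses of categorical methods avoid the difficulty in one of three ways. Some use tables (Rowland et al. 2018, Thakoor et al. 2022, Kastner et al. 2025, Kaya & Hashemi 2026). Some remove the softmax and allow negative probabilities (Bellemare et al. 2019, Peng et al. 2025). Others study batch methods whose function class is closed under the Bellman operator (Wu, Uehara & Sun 2023, Ayoub et al. 2024). We know of no convergence theorem for the online softmax update with general features, even on-policy.

Our main result is that the column-sum test of Sutton et al., which is only a sufficient condition for linear TD, is the exact condition for categorical TD. Weightings that pass it lead to the truth from every starting point whenever the truth is representable. Weightings that fail it can hold the learner at a wrong answer forever. We then prove convergence and a finite-time bound for the stochastic algorithm, with state-dependent termination, bootstrapping, and interest.

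Several tools are borrowed. The three-point identity for the cross-entropy is standard in online regression (e.g., Kivinen & Warmuth 2001), and telescoping TD errors along a trajectory goes back to Schapire and Warmuth (1996). That Markov kernels do not increase relative entropy is classical. Van der Laan and Kallus (2026) use this fact for batch estimation of occupancy ratios from the adjoint Bellman equation.

We treat the expected update of TD(0) first, on-policy and then off-policy, and draw the consequences for the followon trace. We then define and analyze the general algorithm. The examples before the conclusion show where the results cannot be strengthened.

## 2. On-policy Convergence of Categorical TD(0)

Consider a finite Markov decision process (MDP) with $N$ states, a target policy $\pi$, and a continuation function $\gamma(s)\in[0,1]$. Write $\gamma_t\doteq\gamma(S_t)$ and
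$$P(s,s')\doteq \mathbb P_\pi\{S_{t+1}=s'\mid S_t=s\}\,\gamma(s').$$
A prediction $p$ assigns to each state a probability vector $p(s)$ over $k$ outcomes. A *question* attaches to each transition a probability vector $y_{t+1}$ and a column-stochastic $k\times k$ matrix $K_{t+1}$. The law of $(S_{t+1},y_{t+1},K_{t+1})$ given the past depends only on $(S_t,A_t)$. The Bellman operator is
$$(\mathcal Tp)(s)\doteq\mathbb E_\pi\big[(1-\gamma_{t+1})y_{t+1}+\gamma_{t+1}K_{t+1}p(S_{t+1})\,\big|\,S_t=s\big].\tag{1}$$
We consider questions for which $\mathcal T$ has a unique fixed point $p_\pi$, the *answer*. This holds whenever $P$ has spectral radius below one, since a power of $\mathcal T$ is then a contraction.

There are two main examples. If $K_t=I$, then $p_\pi$ is the distribution of an outcome drawn from $y$ at termination. This includes ordinary values: with constant $\gamma<1$, rewards in $[0,1]$, and $y_t=(R_t,1-R_t)^\top$, the first component of $p_\pi$ is $(1-\gamma)v_\pi$.

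In a *C51 question*, $\gamma\equiv1$ and the outcomes are equally spaced real numbers, called atoms. The matrix $K_t$ moves atom $z$ to $R_t+\beta z$, where $\beta\in(0,1)$ is the discount rate. It then clips this point to the range of the atoms and splits its mass linearly between the two nearest ones. The answer is unique because $\mathcal T$ is a $\sqrt\beta$-contraction in the supremum Cramér distance (Rowland et al. 2018).

Our approximation is
$$p_\theta(s)\doteq\operatorname{softmax}\ell_\theta(s),\qquad \ell_\theta(s)\doteq b(s)+\Phi(s)^\top\theta .$$
Here $\theta\in\mathbb R^n$, $b(s)$ is a fixed offset, and $\Phi(s)$ is an $n\times k$ matrix whose columns are scaled to have norm at most one. The features need not be independent. The *standard layer*, with no offset and one weight vector per outcome, is a special case. Categorical TD(0) takes a gradient step on the cross-entropy with the target held fixed:
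$$\theta_{t+1}\doteq\theta_t+\alpha_t\Phi(S_t)\delta_t,\qquad
\delta_t\doteq(1-\gamma_{t+1})y_{t+1}+\gamma_{t+1}K_{t+1}p_{\theta_t}(S_{t+1})-p_{\theta_t}(S_t).\tag{2}$$
If state $s$ is updated with weight $m(s)>0$, then the expected update, in continuous time, is
$$\dot\theta=\sum_s m(s)\,\Phi(s)\big(\mathcal Tp_\theta-p_\theta\big)(s).\tag{3}$$

A question is *realizable* if $p_{\theta^*}=p_\pi$ for some $\theta^*$. Given the MDP, $\pi$, and $\gamma$, we call $m$ *sound* if, for every question and every approximation that realizes it, every solution of (3) converges to such a $\theta^*$.

To see what soundness requires, fix a state and write $p=p_\theta(s)$ and $q=(\mathcal Tp_\theta)(s)$. The vector $\Phi(s)^\top(\theta-\theta^*)$ equals $\log p-\log p_\pi(s)$ up to an additive constant, and the components of $q-p$ sum to zero. Therefore
$$(\theta-\theta^*)^\top\Phi(s)(q-p)=\mathrm{KL}(q\,\|\,p_\pi(s))-\underbrace{\mathrm{KL}(p\,\|\,p_\pi(s))}_{D(s)}-\underbrace{\mathrm{KL}(q\,\|\,p)}_{B(s)}.\tag{4}$$
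By (1), $q$ and $p_\pi(s)$ are mixtures with the same weights and the same terminal components. Relative entropy is jointly convex and is not increased by a stochastic matrix (Cover & Thomas 2006), so
$$\mathrm{KL}(q\,\|\,p_\pi(s))\le\sum_{s'}P(s,s')D(s').$$
Summing (4) with weights $m(s)$ gives
$$\frac{d}{dt}\tfrac12\|\theta-\theta^*\|^2\le-\,m^\top(I-P)D-m^\top B.\tag{5}$$
The row vector $m^\top(I-P)$ holds the column sums of the key matrix $\operatorname{diag}(m)(I-P)$.

Suppose these sums are nonnegative. Then every trajectory is bounded and $m^\top B$ is integrable along it. Hence it has a cluster point at which $B=0$. There $p_\theta=\mathcal Tp_\theta$, so $p_\theta=p_\pi$, and we may use this point as $\theta^*$ in (5). The distance to it is nonincreasing and has lower limit zero, so the trajectory converges. Thus *nonnegative column sums imply soundness*.

On-policy, $m$ is the stationary distribution $d_\pi$, which we take to be positive. The column sums are then $d_\pi(s)(1-\gamma(s))\ge0$. On-policy training is therefore sound, including for C51 questions.

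## 3. Failure of Off-policy Categorical TD(0)

Now let the actions come from a behavior policy $\mu$, with $\mu(a|s)>0$ wherever $\pi(a|s)>0$. Let $\rho_t\doteq\pi(A_t|S_t)/\mu(A_t|S_t)$, and let $\bar\rho$ be its largest possible value. Multiplying the increment in (2) by $\rho_t$ yields (3) with $m=d_\mu$, the stationary distribution of $\mu$. We may also multiply by an emphasis $M_t$ that is determined before $A_t$ and does not depend on $\theta$. This yields
$$m(s)=d_\mu(s)\lim_{t\to\infty}\mathbb E_\mu[M_t\mid S_t=s].$$

We now show that one negative column sum, however small, destroys soundness. Suppose it occurs at state $s_0$. For $\eta\in(0,1)$, use a single state feature, $\phi(s_0)=1$ and $\phi(s)=1-\eta$ elsewhere, and define
$$c(s)\doteq m(s)\phi(s)-(1-\eta)\sum_{\bar s}m(\bar s)\phi(\bar s)P(\bar s,s).\tag{6}$$
As $\eta\to0$, $c(s_0)$ tends to the negative column sum. Fix $\eta$ with $c(s_0)<0$.

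Let $u$ be the uniform distribution on $k$ outcomes. Take $y_t=u$ and $K_t=(1-\eta)I+\eta u\mathbf 1^\top$. Then
$$(\mathcal Tp)(s)-u=(1-\eta)\sum_{s'}P(s,s')\big(p(s')-u\big),$$
so the unique answer is $u$ at every state. The standard layer $p_\theta(s)=\operatorname{softmax}(\phi(s)\theta)$, with $\theta\in\mathbb R^k$, realizes it at $\theta=0$. Since $\nabla_\theta\mathrm{KL}(u\|p_\theta(s))=\phi(s)(p_\theta(s)-u)$, the expected update is a gradient flow:
$$\dot\theta=-\sum_sc(s)\big(p_\theta(s)-u\big)=-\nabla V(\theta),\qquad
V(\theta)\doteq\sum_s\frac{c(s)}{\phi(s)}\,\mathrm{KL}(u\,\|\,p_\theta(s)).$$
The function $V$ vanishes at the answer, but it rewards error at $s_0$. At $\theta=(x,0,\dots,0)^\top$,
$$\mathrm{KL}(u\,\|\,p_\theta(s))=\log\frac{k-1+e^{x\phi(s)}}{k}-\frac{x\phi(s)}k .$$
Choose $x=(\log k)/(1-\eta)$. For $s\ne s_0$ this divergence lies in $[0,\log2]$. At $s_0$ it is at least $\eta x-x/k$, which tends to infinity with $k$.

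For large $k$, then, the open set $\{V<0\}$ is nonempty. Since $V$ never increases, a trajectory starting there keeps its predictions bounded away from the answer. Together with Section 2, this proves our main theorem.

**Theorem 1 (Characterization of sound weightings).** *For any finite MDP, target policy, and continuation function, a weighting $m>0$ is sound if and only if*
$$m^\top(I-P)\ge0\quad\text{componentwise.}$$
*If any component is negative, then convergence to the answer fails from an open set of initial parameters, on a realizable question with a standard layer and one state feature.*

Positive definiteness is strictly weaker. Consider episodes that visit two states in order, with $m=(2,1)^\top$. The key matrix $\left[\begin{smallmatrix}2&-2\\0&1\end{smallmatrix}\right]$ is positive definite, so linear TD is stable for all independent features. But its second column sums to $-1$, so $m$ is unsound.

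The failure does not show up as divergence. In our construction, (4) bounds the derivative of $\frac12\|\theta\|^2$ by $\sum_s m(s)(\log k-B(s))$. Every target probability is at least $\eta/k$, so $B(s)\to\infty$ as the components of $\theta$ spread apart. Their sum is conserved, so the parameters stay bounded.

## 4. Necessity of the Followon Trace

Suppose $P$ has spectral radius below one and $d_\mu>0$. Write the column sums as $d_\mu(s)i(s)$. Theorem 1 says that a positive $m$ is sound exactly when
$$m=(I-P^\top)^{-1}\big(d_\mu(s)\,i(s)\big)_s\quad\text{for some } i\ge0 .$$
This is the weighting that the followon trace produces for the interest function $i$ (Sutton et al. 2015, Section 6). The choice of interest is the only freedom available.

It follows that no sound rule avoids the variance of the trace in general. Consider a *counter chain* with states $0,\dots,L$ and constant $\gamma\in(1/2,1)$. Action `right` leads from $j$ to $\min(j+1,L)$, and `left` leads to $0$. The target policy always goes right, and the behavior policy tosses a fair coin. For $j<L$ we have $d_\mu(j)=2^{-j-1}$, while soundness requires $m(j)\ge\gamma^jm(0)$. In steady state, any sound emphasis therefore satisfies
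$$\mathbb E[M_t\mid S_t=j]\ge2m(0)(2\gamma)^j,\qquad \mathbb E[M_t^2]\ge2m(0)^2\sum_{j<L}(2\gamma^2)^j .$$
With unit interest, any fixed clipping level, fixed truncation length, or decay rate below $\gamma$ violates the first inequality once $L$ is large.

For C51 questions the restriction is more severe. There $P$ is stochastic, so the column sums total zero, and they are all nonnegative only if $m$ is stationary. One might expect the discount rate $\beta$ to provide some slack. It provides none.

Let $P$ be irreducible and let $m$ not be proportional to $d_\pi$. Choose $s_0$, $\phi$, and $\eta$ as in Section 3, and note that $P(s_0,s_0)<1$. Use atoms $0,1,\dots,J$. Independently with probability $\nu$, a transition is *noisy* and its reward is uniform on $[-2J,J]$. Otherwise its reward is $0$ if it enters $s_0$, in which case we call it *quiet*, and $J$ if it does not. The noise gives $p_\pi(s)$ full support and puts mass at least $\nu/3$ on atom $0$.

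That mass is also at most a constant times $\nu$. Let $\sigma$ be the first transition that is not quiet. Optional stopping for the bounded martingale $K_1\cdots K_tp_\pi(S_t)$ gives $p_\pi(S_0)=\mathbb E_\pi[K_1\cdots K_\sigma p_\pi(S_\sigma)\mid S_0]$. Choose $h\ge2$ with $P(s_0,s_0)^{h-1}\le\nu$, and then $J$ with $\beta^hJ>h$.

If $\sigma\le h$ and transition $\sigma$ is not noisy, then $K_\sigma$ sends all mass to atom $J$. Each quiet matrix sends atom $z$ to atoms no smaller than $\beta z-1$, so none of this mass reaches $0$. Thus the mass on atom $0$ is at most
$$\mathbb P\{\sigma>h\}+\nu\,\mathbb E[\sigma]\le\nu\left(2+\frac1{1-P(s_0,s_0)}\right).$$

Now use the offset $b=\log p_\pi$ and one parameter that adds $\theta\phi(s)$ to the logit of atom $0$, so that $\theta^*=0$. Set $\theta=(1+\eta)\log(1/\nu)$ and let $\nu\to0$. The predicted probability of atom $0$ tends to one at $s_0$ and to zero elsewhere. Quiet transitions fix atom $0$, so by (6),
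$$\dot\theta\ge\sum_sm(s)\phi(s)P(s,s_0)-m(s_0)-o(1)>0 .$$
For small $\nu$, a trajectory starting above this value of $\theta$ can never cross it. We have proved the following.

**Theorem 2 (Return distributions).** *Fix any discount rate $\beta\in(0,1)$ and an irreducible target chain. A weighting is sound on all C51 questions if and only if it is proportional to $d_\pi$.*

To benefit from a finite followon trace, then, discounting should be expressed as termination, as in the first example of Section 2.

## 5. The General Case

We now add a bootstrapping function $\lambda(s)\in[0,1]$ and an interest function $i(s)\ge0$. Write $\lambda_t\doteq\lambda(S_t)$, $i_0\doteq1$, and $i_t\doteq i(S_t)$ for $t\ge1$. *Emphatic categorical TD(λ)* is defined by
$$\begin{aligned}
\theta_{t+1}&\doteq\theta_t+\alpha_te_t\delta_t,\\
e_t&\doteq\rho_t\big(\gamma_t\lambda_te_{t-1}K_t+M_t\Phi(S_t)\big),&&e_{-1}\doteq0,\\
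M_t&\doteq\lambda_ti_t+(1-\lambda_t)F_t,\\
F_t&\doteq\rho_{t-1}\gamma_tF_{t-1}+i_t,&&F_0\doteq1,
\end{aligned}\tag{7}$$
with $\delta_t$ as in (2). The scalars $F_t$ and $M_t$ are those of Sutton et al. The trace $e_t$ is an $n\times k$ matrix. For a standard layer with $K_t=I$ it reduces to the usual trace of state features. If $\mu=\pi$, $\lambda\equiv0$, and $i=1-\gamma$, then $F_t=M_t=1$ and (7) is the ordinary update (2).

We do not need $F_t$ to have finite variance. We need only
$$\sup_t\mathbb E[F_t^\kappa]\le\bar F^\kappa<\infty\quad\text{for some }\kappa\in(1,2].\tag{8}$$
This holds whenever $P$ has spectral radius below one. Indeed, the matrix
$$P_\kappa(s,s')\doteq\mathbb E_\mu\big[(\rho_t\gamma_{t+1})^\kappa\mathbf 1\{S_{t+1}=s'\}\mid S_t=s\big]$$
tends to $P$ as $\kappa\downarrow1$, so its spectral radius is below one for some $\kappa>1$. Unrolling $F_t$ and applying Minkowski's inequality gives (8) with $\bar F=\max(1,\max_si(s))\sum_{j\ge0}\|P_\kappa^j\|_\infty^{1/\kappa}$.

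We also drop realizability. We compare the learner with any parameter $\theta^\circ$, using any strictly positive *reference* prediction $r$. Define
$$\xi(s)\doteq\ell_{\theta^\circ}(s)-\log r(s),\qquad
\varepsilon(s)\doteq\max_z\xi(s)_z-\min_z\xi(s)_z,$$
$$\zeta(s)\doteq\log\max_z\frac{(\mathcal Tr)(s)_z}{r(s)_z}\ \ge0,\qquad
\Lambda\doteq\max_{s,z}\log\frac1{r(s)_z}.$$
Thus $\varepsilon$ measures how well $\theta^\circ$ fits the reference, and $\zeta$ measures how nearly the reference solves the Bellman equation. Extending the notation of (4), let $D(s,\theta)\doteq\mathrm{KL}(p_\theta(s)\|r(s))$. If $\lambda\equiv0$, let
$$B(s,\theta)\doteq\mathrm{KL}\big((\mathcal Tp_\theta)(s)\,\big\|\,\operatorname{softmax}(\ell_\theta(s)-\xi(s))\big),$$
and otherwise let $B\doteq0$. The learner's loss and the comparator's cost at time $t$ are
$$X_t\doteq i_tD(S_t,\theta_t)+F_tB(S_t,\theta_t),\qquad W_t\doteq\tfrac18M_t\,\varepsilon(S_t)^2+F_t\,\zeta(S_t).$$

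Two choices of reference are of most interest. If $p_\pi$ is positive and $r=p_\pi$, then $\zeta=0$, $D$ is the prediction error, and $\varepsilon$ is the error in approximating the true logits. If $r=p_{\theta^\circ}$, then $\varepsilon=0$, $B$ is the learner's Bellman residual, and $\zeta$ is the comparator's. The second choice applies even when $p_\pi$ has zero entries.

## 6. Off-policy Convergence of Emphatic Categorical TD(λ)

The plan is to prove a version of (5) along the trajectory itself. For a probability vector $p$ and $x\in\mathbb R^k$, define
$$H_s(p,x)\doteq p^\top x-\log\big(r(s)^\top e^x\big)=\mathrm{KL}(p\,\|\,r(s))-\mathrm{KL}\big(p\,\|\operatorname{softmax}(\log r(s)+x)\big).\tag{9}$$
This is the Donsker–Varadhan functional. It is concave in $x$, and its supremum over $x$ is $\mathrm{KL}(p\|r(s))$.

Let $(S',\gamma',y,K)$ describe a transition from $s$ under $\pi$. We have $r(s)\ge e^{-\zeta(s)}(\mathcal Tr)(s)$ and $K^\top e^x\ge e^{K^\top x}$ componentwise. Jensen's inequality then gives
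$$\log\big(r(s)^\top e^x\big)+\zeta(s)\ge\mathbb E_\pi\Big[(1-\gamma')y^\top x+\gamma'\log\big(r(S')^\top e^{K^\top x}\big)\Big].$$
Subtracting this from $(\mathcal Tp)(s)^\top x$ cancels the terminal terms:
$$H_s\big((\mathcal Tp)(s),x\big)\le\mathbb E_\pi\big[\gamma'H_{S'}(p(S'),K^\top x)\big]+\zeta(s).\tag{10}$$
Taking suprema over $x$ also gives
$$\mathrm{KL}\big((\mathcal Tp_\theta)(s)\,\|\,r(s)\big)\le\mathbb E_\pi[\gamma'D(S',\theta)]+\zeta(s).\tag{11}$$

Next we normalize the trace. Let $G_t\doteq F_t-i_t$, so that $G_0=0$ and $G_{t+1}=\rho_t\gamma_{t+1}F_t$. Then
$$M_t=i_t+(1-\lambda_t)G_t,\qquad\lambda_tG_t+M_t=F_t .$$
By induction $e_t=\rho_tF_tE_t$, where
$$F_tE_t=\lambda_tG_t\,E_{t-1}K_t+M_t\,\Phi(S_t)\tag{12}$$
and $E_t\doteq\Phi(S_t)$ if $F_t=0$. So $E_t$ is a convex combination of $E_{t-1}K_t$ and $\Phi(S_t)$, and its columns have norm at most one. With $\omega_t\doteq\alpha_tF_t$, the bound $\|\delta_t\|_1\le2$ gives
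$$\|\theta_{t+1}-\theta_t\|\le2\bar\rho\,\omega_t.\tag{13}$$

Let $\mathbb E_t$ denote expectation given the history up to the arrival at $S_t$. Write $p_t=p_{\theta_t}(S_t)$, $q_t=(\mathcal Tp_{\theta_t})(S_t)$, and $x_t=E_t^\top(\theta_t-\theta^\circ)$. Since $\mathbb E_t[\rho_t\delta_t]=q_t-p_t$,
$$\mathbb E_t\big[(\theta_t-\theta^\circ)^\top e_t\delta_t\big]=F_tH_{S_t}(q_t,x_t)-F_tH_{S_t}(p_t,x_t).\tag{14}$$
We bound the two terms by consecutive values of one sequence. Set $U_0\doteq0$ and
$$U_t(\theta)\doteq G_t\Big[\lambda_tH_{S_t}\big(p_\theta(S_t),\,K_t^\top E_{t-1}^\top(\theta-\theta^\circ)\big)+(1-\lambda_t)D(S_t,\theta)\Big].$$

Consider the second term of (14). Hoeffding's lemma states that $\log\mathbb E\,e^{Y-\mathbb EY}\le\varepsilon^2/8$ when $Y$ lies in an interval of length $\varepsilon$. With (9), it gives
$$H_{S_t}\big(p_t,\Phi(S_t)^\top(\theta_t-\theta^\circ)\big)=D(S_t,\theta_t)-p_t^\top\xi(S_t)-\log\big(p_t^\top e^{-\xi(S_t)}\big)\ge D(S_t,\theta_t)-\tfrac18\varepsilon(S_t)^2 .$$
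Concavity of $H$ and (12) now yield
$$F_tH_{S_t}(p_t,x_t)\ge U_t(\theta_t)+i_tD(S_t,\theta_t)-\tfrac18M_t\varepsilon(S_t)^2 .$$

For the first term of (14), we claim
$$F_tH_{S_t}(q_t,x_t)\le\mathbb E_t[U_{t+1}(\theta_t)]+F_t\zeta(S_t)-F_tB(S_t,\theta_t).$$
If $\lambda\not\equiv0$, then $B=0$, and the claim follows from (10), importance sampling, and $H\le D$. If $\lambda\equiv0$, then $E_t=\Phi(S_t)$, and (9) gives $H_{S_t}(q_t,x_t)=\mathrm{KL}(q_t\|r(S_t))-B(S_t,\theta_t)$. The claim then follows from (11). Combining the two bounds,
$$\mathbb E_t\big[(\theta_t-\theta^\circ)^\top e_t\delta_t\big]\le\mathbb E_t[U_{t+1}(\theta_t)]-U_t(\theta_t)-X_t+W_t.\tag{15}$$

Inequality (15) would telescope if $\theta$ did not move, so we bound the effect of its motion. Perturb the logits in a direction $v$. The derivative of $p$ has $\ell_1$ norm $\mathbb E_p|v-\mathbb E_pv|\le\|v\|_\infty$. The derivative of $D$ is $\mathbb E_p[v(Y-\mathbb E_pY)]$, where $Y=\log(p/r)$. Because $Y\le\Lambda$ and $\mathbb E_pY\ge0$, its magnitude is at most
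$$2\|v\|_\infty\,\mathbb E_p(Y-\mathbb E_pY)_+\le2\Lambda\|v\|_\infty .$$
Also, $H$ is 2-Lipschitz in $x$ in the maximum norm. Consequently,
$$|U_{t+1}(\theta_{t+1})-U_{t+1}(\theta_t)|\le G_{t+1}\|\theta_{t+1}-\theta_t\|\big(\|\theta_t-\theta^\circ\|+2+2\Lambda\big).\tag{16}$$
Finally, $U_t\le G_t\Lambda$, since $H\le D\le\Lambda$.

Assume the step sizes are deterministic, positive, and nonincreasing, with $\alpha_{-1}\doteq\alpha_0$. Fix $Q>0$, and let $\tau$ be the first $t$ with $\sum_{j\le t}\omega_j^2>Q$. Define
$$Z_t\doteq\tfrac12\|\theta_t-\theta^\circ\|^2-\alpha_{t-1}U_t(\theta_t)+\bar\rho\sqrt Q\,\Lambda+4+2\Lambda .$$
For $1\le t\le\tau$ we have $\alpha_{t-1}G_t\le\bar\rho\,\omega_{t-1}\le\bar\rho\sqrt Q$. Hence, for all $t\le\tau$,
$$Z_t\ge\tfrac12\|\theta_t-\theta^\circ\|^2+4+2\Lambda\ge\|\theta_t-\theta^\circ\|+3+2\Lambda.\tag{17}$$
Expand the square in $Z_{t+1}$ and apply (15). By (13) and (16), the second-order terms total at most $2\bar\rho^2\omega_t^2(\|\theta_t-\theta^\circ\|+3+2\Lambda)$. So, for $t<\tau$,
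$$\mathbb E_t[Z_{t+1}]\le(1+2\bar\rho^2\omega_t^2)Z_t-\alpha_tX_t+\alpha_tW_t+(\alpha_{t-1}-\alpha_t)\Lambda F_t.\tag{18}$$
Both remaining theorems follow from this inequality.

**Convergence.** Suppose the question is realizable, (8) holds, and $\sum_t\alpha_t^\kappa<\infty$. Take $r=p_\pi$ and any $\theta^\circ\in\Theta^*\doteq\{\theta:p_\theta=p_\pi\}$, so that $W_t=0$. By (8), both $\sum_t\omega_t^\kappa$ and $\sum_t(\alpha_{t-1}-\alpha_t)F_t$ have finite expectation. In particular, $\sum_t\omega_t^2<\infty$ almost surely, so $\tau=\infty$ for some integer $Q$.

We use the theorem of Robbins and Siegmund (1971). If nonnegative adapted sequences satisfy $\mathbb E_t[Z_{t+1}]\le(1+a_t)Z_t+b_t-c_t$, with $\sum_t(a_t+b_t)<\infty$ almost surely, then $Z_t$ converges and $\sum_tc_t<\infty$ almost surely. Apply this to (18), stopped at $\tau$, for each integer $Q$. We obtain $\sum_t\alpha_tX_t<\infty$, and (17) shows that $\theta_t$ is bounded. Moreover,
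$$|\alpha_{t-1}U_t(\theta_t)|\le\bar\rho\,\omega_{t-1}\big(\Lambda+2\|\theta_t-\theta^\circ\|\big)\to0,$$
so $\|\theta_t-\theta^\circ\|$ converges. By taking a countable dense subset of $\Theta^*$, this holds almost surely for all $\theta^\circ\in\Theta^*$ at once.

It remains to find a cluster point in $\Theta^*$. Suppose the behavior chain is irreducible and $\sum_t\alpha_t=\infty$. If $i>0$, put $g(s,\theta)=i(s)D(s,\theta)$. For the on-policy update (2), put $g=B$. In both cases $g$ is continuous, $\sum_t\alpha_tg(S_t,\theta_t)<\infty$, and $g(\cdot,\theta)\equiv0$ only on $\Theta^*$.

Divide time into blocks of length $N$. Let $s_j$ maximize $g(\cdot,\theta_{jN})$, and let $I_j$ indicate that block $j$ visits $s_j$. By irreducibility, $\mathbb E_{jN}[I_j]$ is bounded below by a positive constant. The martingale $\sum_j\alpha_{(j+1)N}(I_j-\mathbb E_{jN}[I_j])$ converges because $\sum_t\alpha_t^2<\infty$. Therefore $\sum_j\alpha_{(j+1)N}I_j=\infty$.

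The iterates are bounded, and by (13) their movement within a block tends to zero. If $\liminf_jg(s_j,\theta_{jN})$ were positive, we would get $\sum_t\alpha_tg(S_t,\theta_t)=\infty$, a contradiction. So some cluster point lies in $\Theta^*$, and the distance to it converges to zero. This completes the proof of the following.

**Theorem 3 (Convergence of emphatic categorical TD(λ)).** *Assume*

- *a finite MDP and a behavior policy that covers $\pi$ and induces an irreducible chain;*
- *a realizable question;*
- *either (a) $i>0$, any $\lambda$, and $P$ of spectral radius below one, or (b) the on-policy update (2);*
- *deterministic nonincreasing step sizes with $\sum_t\alpha_t=\infty$ and $\sum_t\alpha_t^\kappa<\infty$, for some $\kappa$ satisfying (8).*

*Then, from any $\theta_0$, the iterates converge with probability one to a parameter $\theta_\infty$ with $p_{\theta_\infty}=p_\pi$. Step sizes proportional to $1/(t+1)$ always qualify, and in case (b) one may take $\kappa=2$.*

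**Arbitrary features.** Now use a constant step size $\alpha$ for $T$ steps. Divide (18) by $\prod_{j\le t}(1+2\bar\rho^2\omega_j^2)$. This product is known at time $t$ and lies in $[1,e^{2\bar\rho^2Q}]$ for $t<\tau$. Summing and using $Z\ge0$ gives
$$\alpha\,\mathbb E\sum_{t<\min(\tau,T)}X_t\le e^{2\bar\rho^2Q}\Big(Z_0+\alpha\sum_{t<T}\mathbb E[W_t]\Big).$$
Since $(\sum_t\omega_t^2)^{\kappa/2}\le\sum_t\omega_t^\kappa$, Markov's inequality gives $\mathbb P\{\tau<T\}\le T(\alpha\bar F/\sqrt Q)^\kappa$. Taking $\mathcal G=\{\tau\ge T\}$ and choosing the constants yields our last theorem.

**Theorem 4 (Finite-time bound).** *Assume (8), with any features. Given $\nu\in(0,1)$, let*
$$Q=\frac{\log(1+\nu)}{2\bar\rho^2},\qquad\alpha=\frac{\sqrt Q}{\bar F}\Big(\frac\nu T\Big)^{1/\kappa}.$$
*There is an event $\mathcal G$ of probability at least $1-\nu$ such that, for every $\theta^\circ$ and $r$,*
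$$\mathbb E\Big[\mathbf 1_{\mathcal G}\,\frac1T\sum_{t<T}X_t\Big]\le(1+\nu)\left(\frac1T\sum_{t<T}\mathbb E[W_t]+\frac{\frac12\|\theta_0-\theta^\circ\|^2+4+3\Lambda}{\alpha T}\right).$$

The last term is of order $T^{1/\kappa-1}$. It involves no mixing time or eigenvalue of the features, and it has no explicit dependence on the number of states or features.

With $r=p_\pi$, the interest-weighted relative entropy to the truth is asymptotically at most $(1+\nu)/8$ times the best emphasis-weighted squared error in the logits. For on-policy C51, take $r=p_{\theta^\circ}$. The average residual $\mathrm{KL}(\mathcal Tp_{\theta_t}\|p_{\theta_t})$ at the visited states is then at most $1+\nu$ times the comparator's average residual $\zeta$, plus $O(T^{-1/2})$.

## 7. Examples at the Limits of the Theory

**The exponent cannot be improved.** Return to the counter chain, with $i\equiv1$, $S_0=0$, and $1/\sqrt2<\gamma<1$. The ratios $\rho_t$ are independent and uniform on $\{0,2\}$. Minkowski's inequality gives (8), uniformly in $L$, whenever $1-1/\kappa<\log_2(1/\gamma)$.

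Let $L=\lceil\log_2T\rceil+3$, $\iota=\gamma^L/10$, $k=3$, and $K_t=I$. Transitions from states below $L$ have $y=(1-2\iota,\iota,\iota)$. We compare two questions, in which transitions from $L$ have $y=(\iota,1-2\iota,\iota)$ or $y=(\iota,\iota,1-2\iota)$. A table realizes both, with $\|\theta^*\|^2=O(\log^3T)$ and $\Lambda=O(\log T)$. By Theorem 4 and Markov's inequality, our algorithm started at zero has average error $O(T^{1/\kappa-1}\log^3T)$ with probability at least $0.9$.

Let $p^+$ and $p^-$ be the two answers at state $0$. Each puts at least $0.8\gamma^L$ on an outcome to which the other gives $0.1\gamma^L$. For any prediction $p$, the inequality $\mathrm{KL}(p\|q)\ge\|\sqrt p-\sqrt q\|^2$ gives
$$\mathrm{KL}(p\|p^+)+\mathrm{KL}(p\|p^-)\ge\tfrac12\big\|\sqrt{p^+}-\sqrt{p^-}\big\|^2\ge\gamma^L/4 .$$
State $L$ is visited before time $T$ with probability at most $T2^{-L}\le1/8$. For large $T$, then, with probability at least $1/2$ it is never visited and state $0$ is visited at least $T/3$ times. On this event the two questions generate identical data.

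So on one of the two questions, *any* learner has average error at least
$$\gamma^L/24\ge T^{-\log_2(1/\gamma)}/96$$
with probability at least $1/4$. The exponents supplied by Theorem 4 come arbitrarily close to this one.

**The loss matters.** Let $\varsigma$ be the logistic function. Consider on-policy episodes that visit two states, with predictions $\varsigma(\theta)$ and $\varsigma(3\theta)$, and end with a fair coin toss. The answer is realized at $\theta=0$, and the cross-entropy update converges to it. With squared error instead, as in Tesauro (1992), the expected update is
$$\dot\theta=\varsigma'(\theta)\big(\varsigma(3\theta)-\varsigma(\theta)\big)+3\varsigma'(3\theta)\big(\tfrac12-\varsigma(3\theta)\big)=e^{-2\theta}+O(e^{-3\theta}).$$
From any sufficiently large starting value, $\theta\to\infty$.

**Convergence needs realizability.** Theorem 4 concerns a time average, because without realizability the parameters can oscillate forever, even on-policy. Use two outcomes, predictions $\varsigma(\theta^\top\phi(s))$, and $\theta=(w,z)\in\mathbb R\times\mathbb R^2$. We leave the features unnormalized, which only rescales $\theta$ and time. Let $A=\left[\begin{smallmatrix}5&-8\\8&5\end{smallmatrix}\right]$, and let $v$ range over the four signed coordinate vectors. The episodes are as follows.

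| Features of the states visited | Probability of outcome 1 | Relative frequency |
|---|---|---|
| $(1,0)$ | $\varsigma(2)$ | $1$ |
| $(-L,Av)$, then $(0,v)$ | $1/2$ | $\eta$ for each $v$ |
| $(0,v/L)$ | $1/2$ | $2\eta L^2$ for each $v$ |

Let $f(z)\doteq\sum_v v\,\varsigma(v^\top z)$, which is $\tanh(z/2)$ componentwise. Up to a constant factor, (3) is
$$\dot w=\varsigma(2)-\varsigma(w)+O(\eta L),$$
$$\dot z/\eta=(A-I)f(z)-2Lf(z/L)-\sum_vAv\,\varsigma(-Lw+z^\top Av).$$
As $L\to\infty$, the second right-hand side tends to $h(z)\doteq(A-I)f(z)-z$, uniformly for $w\ge1$ and bounded $z$.

Near the origin $z^\top h(z)=\|z\|^2+O(\|z\|^4)$, and far from it $z^\top h(z)<0$. So $h$ points strictly into some annulus around the origin. Also, for $z\ne0$,
$$z_1h_2-z_2h_1=8(z_1f_1+z_2f_2)+4(z_1f_2-z_2f_1)\ge4(z_1f_1+z_2f_2)>0,$$
where we used the rearrangement inequality $|z_1f_2|+|z_2f_1|\le z_1f_1+z_2f_2$.

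Choose $L$ large enough that these strict inequalities persist on the annulus. Then choose $\eta$ small enough that $w\in[1,3]$ is invariant. Every trajectory starting in this region stays there and circles the origin at an angular speed bounded below. Neither the parameters nor the predictions converge.

## 8. Conclusions and Future Work

We have characterized the state weightings under which softmax TD learning finds a representable answer: they are exactly those with nonnegative column sums, which under termination are the followon weightings. With the followon trace, the stochastic algorithm converges with probability one. For arbitrary features it competes, on average, with the best approximation. Our results cover prediction with linear logits. They do not cover control or learned features, and exact convergence is proved only for realizable answers, which necessarily have full support.

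Two directions seem most promising.

The first is deep networks. When $\lambda\equiv0$, our argument uses linearity only to identify $\Phi(s)^\top(\theta-\theta^\circ)$ with a difference of logits and to bound the gradients. For a network, the error of its tangent model would take the place of $\varepsilon$. Controlling that error while the features change remains open.

The second is variance. Theorem 1 rules out weakening the followon weighting if it must serve every question, but the counterexamples use outcomes of very small probability. When all true probabilities are bounded below, some negative column sums may be harmless. The exact tradeoff would show how much variance can be removed by smoothing the targets.
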